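# Tail Behavior of Monotone Regression Estimators and a One-Third Bound on Their Breakdown Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sample median is monotone and has breakdown point one half. We show that it has no counterpart in regression with two or more parameters. Call a regression equivariant estimator *monotone* if, whenever a change in the responses moves the fit, at least one fitted value moves in the same direction as its response. At every fixed design of full rank $p\ge2$, every monotone estimator can be broken down by $\lceil n/3\rceil$ responses. For polynomial regression at distinct points the best attainable number is $n/(p+1)$, to within one observation. The constant one third is therefore sharp for straight lines.

The same upper bounds hold for finite-sample tail performance under symmetric errors with algebraic tails. For monotone estimators that are also scale equivariant, this tail performance equals the breakdown number exactly.

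For straight lines a much weaker condition already excludes breakdown point one half. If raising a single response never lowers its own fitted value, then $5\lceil n/12\rceil$ outliers cause breakdown at every design with distinct points, and $\lceil n/3\rceil$ do so at some designs. In any dimension, at designs in general position, this weaker condition forces a locally bounded measurable estimator to be continuous.

## 1. Introduction

Jurečková (1981) proposed to judge an estimator, at a fixed sample size, by comparing its tail with that of one observation. He, Jurečková, Koenker and Portnoy (1988), hereafter HJKP, carried the idea over to the linear model

$$Y=X\beta+e. \tag{1.1}$$

Here $X$ is a fixed $n\times p$ matrix of rank $p$ with rows $x_i$. The errors are independent, with a common continuous symmetric distribution function $F$, $0<F<1$. Throughout, estimators are regression equivariant: $T(y+Xb)=T(y)+b$. We call $T$ scale equivariant if $T(cy)=cT(y)$ for $c>0$. The design is in *general position* if any $p$ rows are linearly independent.

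With $\gamma(b)=\max_i|x_ib|$, the HJKP measure of tail performance is

$$B(a,T)=\frac{-\log P_\beta(\gamma(T-\beta)>a)}{-\log(1-F(a))}. \tag{1.2}$$

Write $\underline B$ and $\overline B$ for its lower and upper limits as $a\to\infty$. The distribution $F$ is of *Type II* if $-\log(1-F(a))/\log a$ has a finite positive limit.

The breakdown number $m^*(T,y^0)$ of Donoho and Huber (1983) is the least $m$ such that $T$ is unbounded on the samples differing from $y^0$ in at most $m$ responses. We put $m^*=m^*(T,0)$. Upper bounds on this number remain valid if rows of $X$ may also be replaced.

For location, HJKP linked $B$ to $m^*$ for estimators that are nondecreasing in each observation. That class contains the median, so monotonicity costs nothing in robustness. For regression they proceeded one family at a time. The $l_1$ estimator had a breakdown point limited by the design, while least median of squares (Rousseeuw (1984)) came close to one half. Two questions remain. Does the link between tails and breakdown hold for monotone regression estimators in general? Can such an estimator be as robust as the median?

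Write $\hat y=XT(y)$ and $\hat y'=XT(y')$. We consider two conditions.

CONDITION M (monotonicity). *If $T(y')\ne T(y)$, then $(y_i'-y_i)(\hat y_i'-\hat y_i)>0$ for at least one $i$.*

CONDITION W (weak monotonicity). *For each $i$, $\hat y_i$ is nondecreasing in $y_i$ when the other responses are fixed.*

Condition M implies Condition W, and for location both reduce to the hypothesis of HJKP. Neither requires an objective function or an estimating equation. Our main results are the following.

THEOREM 1.1. *Let $T$ be monotone and let $F$ be of Type II.*

*(i) $m^*(T,y^0)$ does not depend on $y^0$, and $m^*\le\underline B$. If $T$ is scale equivariant, then $\lim_{a\to\infty}B(a,T)=m^*$.*

*(ii) If $p\ge2$, then $m^*\le\overline B\le\lceil n/3\rceil$ at every design.*

*(iii) If $x_i=(1,t_i,\dots,t_i^{p-1})$ with distinct $t_i$ and $n>p$, then $m^*\le\overline B\le\lceil n/(p+1)\rceil$. At each such design some monotone, scale equivariant estimator has $m^*\ge\lfloor n/(p+1)\rfloor$.*

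THEOREM 1.2. *Let $T$ be weakly monotone.*

*(i) If $X$ is in general position and $T$ is Borel measurable and locally bounded, then $T$ is continuous. If, in addition, $T$ is scale equivariant and $1-F$ is regularly varying with negative index, then $\lim_{a\to\infty}B(a,T)=m^*$.*

*(ii) If $x_i=(1,t_i)$ with distinct $t_i$, then $m^*(T,y^0)\le5\lceil n/12\rceil$ for every $y^0$.*

*(iii) For any $\tau_1<\tau_2<\tau_3$ there is an $\eta>0$ with the following property. If the $t_i$ in (ii) form three groups of size at most $\lceil n/3\rceil$, lying within $\eta$ of $\tau_1,\tau_2,\tau_3$ respectively, then $m^*(T,y^0)\le\lceil n/3\rceil$.*

As far as we know, earlier bounds of this kind concern particular families of estimators. Maronna, Bustos and Yohai (1979) treated generalized M-estimators. Ellis and Morgenthaler (1992) and Mizera and Müller (1999) treated $l_1$ and M-estimators at fixed designs. For weighted $l_1$ with $p=2$, the constant one third corresponds to a theorem of McMullen and Shephard (1968) on centrally symmetric polytopes. For location, Bassett (1991) studied monotonicity together with maximal breakdown, and Kušnier and Mizera (2001) extended the HJKP inequalities to scale equivariant estimators.

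Anomalies of high-breakdown fits are discussed by Hettmansperger and Sheather (1992) and Rousseeuw (1994). The obstruction found here also applies to continuous estimators, such as the repeated median of Siegel (1982). It has analogues in the theory of voting (Greenberg (1979), Moulin (1988)).

Section 2 gives a geometric form of Condition M, with examples. Section 3 bounds tail performance by a constant of the design, and Section 4 estimates that constant. Section 5 treats weak monotonicity.

## 2. Monotonicity for Regression Estimators

Let $r(y)=y-XT(y)$, and let $\|\cdot\|$ be the maximum norm on $\mathbf R^n$. An *elemental fit* of $y$ is a vector $X_h^{-1}y_h$, where $h$ indexes $p$ independent rows. Fix $L=L(X)$ such that every elemental fit satisfies $\gamma(X_h^{-1}y_h)\le L\|y\|$.

We say that $\rho\in\mathbf R^n$ *follows* the direction $u\ne0$ if

$$\rho_i\,x_iu>0\quad\text{whenever } x_iu\ne0 .$$

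LEMMA 2.1. *If $y-Xb$ follows no direction, then $b$ is a convex combination of elemental fits of $y$. In particular $\gamma(b)\le L\|y\|$.*

*Proof.* Put $\rho=y-Xb$. Consider the polyhedron of those $b'$ for which $y_i-x_ib'$ is $\ge0$, $=0$ or $\le0$ according as $\rho_i>0$, $\rho_i=0$ or $\rho_i<0$. It contains $b$. If it contained a ray with direction $-u$, then $\rho$ would follow $u$. It is therefore the convex hull of its vertices, and these are elemental fits. ■

LEMMA 2.2. *$T$ is monotone if and only if no difference $r(y')-r(y)$ follows a direction. In that case*

$$\gamma(T(y')-T(y))\le L\|y'-y\|. \tag{2.1}$$

*Proof.* Suppose Condition M fails for $y,y'$, and put $b=T(y')-T(y)\neq0$. Then $\rho=r(y')-r(y)$ satisfies $\rho_ix_ib\le-(x_ib)^2$ for all $i$, so $\rho$ follows $-b$.

Conversely, suppose $\rho=r(y')-r(y)$ follows $u$. At the samples $r(y)$ and $r(y')-tXu$ the estimator equals $0$ and $-tu$. The responses differ by $\rho-tXu$, which still follows $u$ for small $t>0$. Every fitted value that moves therefore moves against its response, and Condition M fails.

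Finally, apply Lemma 2.1 to $y'-y$ and $T(y')-T(y)$ to obtain (2.1). ■

By (2.1), the breakdown number of a monotone estimator is the same at all samples. Since following $u$ is an open condition on $\rho$, a pointwise limit of monotone estimators is monotone.

*Example 1 (convex losses).* Let $T$ minimize $\sum_i\phi_i(y_i-x_ib)$, where the $\phi_i$ are convex and the minimum is attained. Break ties by least squares. Suppose $r,r'$ are the residual vectors of two samples and $r'-r$ follows $u$. Replace them by $r+tXu$ and $r'-tXu$, with $t>0$ small. Each pair $r_i,r_i'$ that changes keeps its sum and moves closer together. The sum of the two objectives cannot increase, so both new fits are minimizers. But their total sum of squares is strictly smaller, a contradiction.

With this convention, least squares, $l_1$, regression quantiles and Huber's estimator with fixed scale are all monotone. So are their versions with weights depending on $X$.

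*Example 2 (sign-based estimators).* Let $X$ be in general position. Suppose the fit is unchanged by any alteration of the responses that preserves the signs of the residuals, zeros included. Let $r'-r$ follow $u$. The rows with $x_iu=0$ are linearly independent, so after perturbing $u$ we have $Xu=W(r'-r)$ for a positive diagonal matrix $W$. Then $T(Wr)=T(Wr')=0$, contrary to equivariance. Hence $T$ is monotone.

*Remarks.* Condition M is a variant of the $P_0$ property of Moré and Rheinboldt (1973). For weighted least squares the conclusion of Lemma 2.1 is classical; see Ben-Tal and Teboulle (1990). Condition W is preserved by averaging, so it also covers L-estimators formed from regression quantiles with nonnegative weights.

## 3. Tail Behavior of Monotone Estimators

Define

$$d(b,y)=\min_{u\ne0}\#\{i:\ x_iu\ne0,\ (y_i-x_ib)\,x_iu\le0\},\qquad D(X)=\min_y\max_b d(b,y).$$

The first quantity is a version of the regression depth of Rousseeuw and Hubert (1999), in which rows with $x_iu=0$ are not counted. The next lemma converts a shallow fit at one sample into a large error on a whole set of samples.

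LEMMA 3.1. *Let $T$ be monotone, $r=r(y)$, $u\ne0$, $s_i=\operatorname{sgn}(x_iu)$ and $M\subset\{i:s_i\ne0\}$. Let $a>0$ and $0<\kappa\le1/2$. Suppose that*

$$\|r\|\le a/2,\qquad s_ir_i\ge2\kappa a\quad\text{for all } i\notin M\text{ with }s_i\ne0 .$$

*Then $\gamma(T(e))\ge\kappa a$ whenever $s_ie_i\le-a$ for $i\in M$ and $|e_i|\le\kappa a$ for $i\notin M$.*

*Proof.* Suppose $\gamma(T(e))<\kappa a$, and put $\rho=r-r(e)=r-e+XT(e)$. For $i\in M$ we have $s_i\rho_i>-a/2+a-\kappa a\ge0$. For the other $i$ with $s_i\ne0$ we have $s_i\rho_i>2\kappa a-\kappa a-\kappa a=0$. Thus $\rho$ follows $u$, contradicting Lemma 2.2. ■

THEOREM 3.1. *Let $T$ be monotone with $T(0)=0$, and put $k=D(X)$. If $T$ is scale equivariant we may instead put $k=m^*$. There are constants $A$ and $\kappa>0$, not depending on $F$, such that for all $a>0$,*

$$P_\beta(\gamma(T-\beta)>A+La)\le\binom n{m^*}\,[2(1-F(a))]^{m^*}, \tag{3.1}$$

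$$P_\beta(\gamma(T-\beta)\ge\kappa a)\ge(1-F(a))^{k}\,(2F(\kappa a)-1)^n. \tag{3.2}$$

*Consequently $m^*\le\underline B\le\overline B\le k$ for $F$ of Type II.*

*Proof.* Let $A$ bound $\gamma(T)$ on the vectors with fewer than $m^*$ nonzero coordinates. If fewer than $m^*$ of the $|e_i|$ exceed $a$, then $e$ is within distance $a$ of such a vector. By (2.1), $\gamma(T(e))\le A+La$. This proves (3.1).

For (3.2) it suffices to verify the hypotheses of Lemma 3.1 for every $a$, with $|M|\le k$ and with $\kappa$ independent of $a$. Indeed, the event in that lemma has probability $(1-F(a))^{|M|}(2F(\kappa a)-1)^{n-|M|}$.

Choose $y^*$ attaining the minimum that defines $D(X)$, scaled so that $(1+L)\|y^*\|\le1/2$. Let $K=\{b:\gamma(b)\le L\|y^*\|\}$. For each $b\in K$ there are $u$ and $M$, with $|M|\le D(X)$, such that

$$s_i(y_i^*-x_ib)>0\quad\text{for all } i\notin M\text{ with }s_i\ne0 .$$

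These inequalities hold with a positive margin on a neighborhood of $b$. By compactness, a single margin $2\kappa\le1$ serves for all of $K$. By (2.1), $T(ay^*)/a\in K$ for every $a$. Hence $r(ay^*)$ satisfies the hypotheses of the lemma.

Now let $T$ be scale equivariant. Choose $y^*$ with at most $m^*$ nonzero coordinates and $T(y^*)\ne0$, scaled so that $\|r(y^*)\|\le1/2$. Take $u=-T(y^*)$ and $M=\{i:y_i^*\ne0,\ s_i\ne0\}$. Where $y_i^*=0$ we have $r_i(ay^*)=a\,x_iu$, so the hypotheses hold with a fixed $\kappa$.

The last assertion follows on taking logarithms. For a Type II distribution, an increasing affine change of $a$ alters $\log(1-F(a))$ by a factor tending to one. ■

Subtracting the constant $T(0)$ changes neither monotonicity, nor $m^*$, nor the limits of $B$ under Type II errors. Theorem 1.1(i) is therefore proved. Moreover, every monotone estimator satisfies

$$m^*\le\underline B\le\overline B\le D(X)\qquad(F\text{ of Type II}). \tag{3.3}$$

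## 4. Breakdown Points of Monotone Estimators

In view of (3.3), Theorem 1.1(ii) follows from the next result. Its proof uses a sample that is the pointwise median of three fits.

THEOREM 4.1. *If $p\ge2$, then $D(X)\le\lceil n/3\rceil$.*

*Proof.* Write $D=D(X)$ and assume $D\ge1$. Choose $p-2$ independent rows, and let $V\subset\mathbf R^p$ be the plane on which they vanish. Let $I$ index the rows that do not vanish identically on $V$. Then $n'=|I|\le n-p+2$. We shall prove

$$3D\le n'+p, \tag{4.1}$$

which gives $D\le\lfloor(n+2)/3\rfloor=\lceil n/3\rceil$.

Take a basis $v,w$ of $V$ with $x_iv\ne0$ for all $i\in I$, and put $t_i=x_iw/x_iv$. By adding a multiple of $v$ to $w$, arrange that at most $n'/2$ of the $t_i$ are positive and at most $n'/2$ are negative. Rescale $w$ so that every nonzero $t_i$ has $|t_i|>1$. Set $b_1=v$, $b_2=-v$, $b_3=w$ and

$$y_i^*=\operatorname{med}(x_ib_1,x_ib_2,x_ib_3).$$

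Thus $y_i^*=(x_iv)\operatorname{sgn}t_i$ on $I$, and $y_i^*=0$ elsewhere.

For almost every sample, no fit has more than $p$ zero residuals. Choose such samples $y^\nu\to y^*$, and fits $b^\nu$ with $d(b^\nu,y^\nu)\ge D$. Their residuals follow no direction, so the $b^\nu$ are bounded by Lemma 2.1. Passing to a subsequence, we may assume that $b^\nu\to b$ and that $y^\nu-Xb^\nu$ has a constant sign vector $\sigma$.

At most $p$ entries of $\sigma$ vanish, and

$$N(u):=\#\{i:x_iu\ne0,\ \sigma_ix_iu\le0\}\ge D\quad\text{for all }u\ne0.$$

Put $u_j=b_j-b$. Then $y_i^*-x_ib=\operatorname{med}_j(x_iu_j)$, and this median has sign $\sigma_i$ whenever it is nonzero.

*Case 1: $b\notin\{b_1,b_2,b_3\}$.* Consider the contribution of an index $i$ to $N(u_1)+N(u_2)+N(u_3)$. If the median is nonzero, two of the $x_iu_j$ have sign $\sigma_i$, so $i$ contributes at most one. If the median is zero, at most one $x_iu_j$ is positive and at most one is negative. Then $i$ contributes at most one if $\sigma_i\ne0$, and at most two if $\sigma_i=0$. For $i\notin I$ the three numbers coincide, and $i$ contributes nothing. This proves (4.1).

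*Case 2: $b=\pm v$.* By symmetry take $b=v$, so that $u_2=-2v$ and $u_3=w-v$. Indices outside $I$ are not counted in $N(u_2)$ or $N(u_3)$. Nor are those with $t_i\le0$, for which $x_iu_2$ and $x_iu_3$ both have sign $\sigma_i$. For the remaining $n_+\le n'/2$ indices, $x_iu_2$ and $x_iu_3$ have opposite signs. Hence

$$D\le N(u_2)\le n_+,\qquad 2D\le N(u_2)+N(u_3)\le n_++p .$$

Adding these gives (4.1).

*Case 3: $b=w$.* Whenever $x_iw\ne0$, the residual $(x_iv)(\operatorname{sgn}t_i-t_i)$ has the sign of $-x_iw$. So $N(-w)=0$, and this case cannot occur. ■

To approach the bounds we use estimating equations with instruments. Condition (4.2) below is the HJKP condition for the $l_1$ estimator, imposed on the instruments in place of the design.

LEMMA 4.1. *Let $X$ be in general position. Let $Z$ be an $n\times p$ matrix of rank $p$, with rows $z_i$, such that $\det X_h\det Z_h\ge0$ for all $p$-sets $h$. Suppose that*

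$$\sum_{i\in M}|z_ic|<\sum_{i\notin M}|z_ic|\qquad\text{for all } c\ne0\text{ and }|M|\le m. \tag{4.2}$$

*Then some monotone, scale equivariant estimator has $m^*>m$.*

*Proof.* By the Cauchy–Binet formula, $\det Z'WX>0$ for every positive diagonal $W$. It follows that

$$\text{no }\rho\text{ with }Z'\rho=0\text{ follows a direction.} \tag{4.3}$$

For if $\rho$ followed $u$, we could perturb $u$ as in Example 2 to obtain $\rho=WXu$, and then $Z'WXu=0$.

Let $\psi(t)=t/(1+|t|)$ act coordinatewise, and consider

$$Z'\psi(y-Xb)=0. \tag{4.4}$$

Put $W_b=\operatorname{diag}(1/(1+|y_i-x_ib|))$. By (4.3) and Lemma 2.1, the continuous map $b\mapsto(Z'W_bX)^{-1}Z'W_by$ takes values in the convex hull of the elemental fits of $y$. Brouwer's theorem gives a fixed point, which solves (4.4).

If $Z'\psi(r)=Z'\psi(r')=0$, then $r'-r$ has the same signs as $\psi(r')-\psi(r)$, so it follows no direction. The solution $T(y)$ of (4.4) is therefore unique, equivariant and monotone.

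Suppose that $y^\nu$ vanishes outside a set $M$ with $|M|\le m$, and that $\gamma(T(y^\nu))\to\infty$. Along a subsequence, $T(y^\nu)/\gamma(T(y^\nu))\to u$ and $\psi(r(y^\nu))\to s\in[-1,1]^n$. Then $Z's=0$, and $s_i=-\operatorname{sgn}(x_iu)$ for $i\notin M$ with $x_iu\ne0$.

The column space of $Z$ meets the simplex

$$\Big\{w:\ \sum|w_i|=1,\quad w_i\,x_iu\ge0,\quad w_i=0\text{ if }x_iu=0\Big\},$$

since otherwise a separating functional would contradict (4.3). For $Zc$ in this simplex,

$$0=\sum_is_iz_ic\le\sum_{i\in M}|z_ic|-\sum_{i\notin M}|z_ic|<0 .$$

This contradiction shows that $T$ has $m^*>m$.

Finally, $\lambda\mapsto T(\lambda y)/\lambda$ is semialgebraic, and it is bounded by (2.1). It therefore converges as $\lambda\to\infty$. The limit is a monotone, scale equivariant estimator that vanishes on vectors with at most $m$ nonzero coordinates. ■

*Proof of Theorem 1.1(iii).* Order the $t_i$ increasingly and take $y_i=t_i^p$. The residuals of any fit are the values of a monic polynomial $q$ of degree $p$. Directions correspond to nonzero polynomials of degree below $p$.

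If $q$ has a nonreal root, divide it by the corresponding positive quadratic factor. The resulting direction shows that the depth is zero. Otherwise let $\zeta_1\le\dots\le\zeta_p$ be the roots, and use the $p+1$ directions

$$\frac{q(t)}{t-\zeta_1},\qquad\frac{q(t)}{(t-\zeta_j)(t-\zeta_{j+1})}\quad(1\le j<p),\qquad\frac{q(t)}{\zeta_p-t}.$$

They count only points in $(-\infty,\zeta_1]$, $[\zeta_j,\zeta_{j+1}]$ and $[\zeta_p,\infty)$ respectively. The number of these intervals containing $t_i$ is one plus its multiplicity as a root. Hence $(p+1)\,d(b,y)\le n+p$, and (3.3) gives the upper bound.

For the lower bound let $k=\lfloor n/(p+1)\rfloor$, and form consecutive blocks $j=0,\dots,p$ of $k$ observations each. In block $j$ put

$$z_i=\binom pj(1,j,\dots,j^{p-1}),$$

and put $z_i=0$ for any observations left over. By Vandermonde's formula, $Z$ has rank $p$ and satisfies the determinant condition of Lemma 4.1.

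For $c\ne0$ let $v_j$ be the value of $z_ic$ on block $j$. The $p$-th difference of a polynomial of degree below $p$ vanishes, so $\sum(-1)^jv_j=0$. Thus $2\max|v_j|\le\sum|v_j|$. For $|M|\le k-1$,

$$2\sum_{i\in M}|z_ic|\le(k-1)\sum_j|v_j|<\sum_i|z_ic|,$$

which is (4.2). ■

COROLLARY. *At every design in general position, some monotone, scale equivariant estimator has $m^*\ge\lceil n/(2p)\rceil$.*

*Proof.* Forster (2002) proved that for rows in general position there is a nonsingular matrix $G$ such that the unit vectors $v_i=x_iG/|x_iG|$ satisfy $\sum v_i'v_i=(n/p)I$. For a Euclidean unit vector $c$ we then have $|v_ic|\le1$ and $\sum|v_ic|\ge\sum(v_ic)^2=n/p$. So $z_i=x_i/|x_iG|$ satisfies (4.2) whenever $2m<n/p$. ■

*Remarks.* At the least favorable designs in general position, the best monotone breakdown point thus lies between $1/(2p)$ and $1/(p+1)$, up to rounding. Without monotonicity it tends to one half for fixed $p$. For large Gaussian designs the $l_1$ estimator attains about $0.239$ (Dwork, McSherry and Talwar (2007)), so no bound valid for all designs can tend to zero with $p$.

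The sample $y_i=t_i^p$ is the moment-curve example from the theory of regression depth. For $p=2$ our block estimator is a version of the catline of Hubert and Rousseeuw (1998). Hardt and Moitra (2013) used Forster's theorem for robust subspace recovery.

## 5. Weakly Monotone Estimators

Condition W restricts only the effect of each response on its own fitted value. Equivariance fixes the sum of these effects, and this is enough to control the whole estimator. The argument adapts a standard proof of Korn-type inequalities; compare Smith (1970).

LEMMA 5.1. *Let $X$ be in general position, and let $T$ be weakly monotone, Borel measurable and locally bounded. On each bounded set there is a constant $C$ such that*

$$\gamma(T(y')-T(y))\le Ct\log(2+1/t),\qquad t=\|y'-y\|. \tag{5.1}$$

*Proof.* Derivatives are taken in the sense of distributions. Equivariance gives $\sum_i(x_iu)\partial_iT=u$ for all $u$. Taking the trace,

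$$\sum_ix_i\partial_iT=p .$$

Each term is nonnegative by Condition W, so each is a function with values in $[0,p]$.

Let $H$ be $T$ minus the least squares estimator. Then each $x_i\partial_iH$ is bounded, and

$$\sum_i(x_iu)\partial_iH=0\quad\text{for all }u. \tag{5.2}$$

For a $p$-set $h$ write $\partial_h=\prod_{i\in h}\partial_i$. For $i\in h$ we have $x_i\partial_hH=\partial_{h\setminus i}(x_i\partial_iH)$. Since $X_h$ is invertible, $\partial_hH$ is a sum of derivatives of order $p-1$ of bounded functions.

The same holds for every derivative of $H$ of order $p$. Indeed, suppose that it involves a set $S$ of indices and that $i\in S$ is repeated. Then $|S|<p$, so we can choose $u$ with $x_iu=1$ and $x_ju=0$ for the other $j\in S$. By (5.2), one factor $\partial_i$ can be replaced by a combination of the $\partial_l$ with $l\notin S$. This enlarges the index set, and we repeat until the indices are distinct.

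Take a test function $\varphi$ with integral one and vanishing moments of orders $1,\dots,p-1$. Put $\varphi_\epsilon=\epsilon^{-n}\varphi(\cdot/\epsilon)$. All moments of $\varphi_1-\varphi_2$ of order below $p$ vanish, so it is a sum of $p$-th derivatives of test functions. By the preceding paragraph, $H*(\varphi_\epsilon-\varphi_{2\epsilon})$ is a fixed finite sum of terms $\epsilon\,f*g_\epsilon$, with $f$ bounded and $g$ a test function. It is therefore bounded by $C\epsilon$, and its gradient is bounded by $C$.

Sum over $\epsilon=2^{-j}$. The functions $H*\varphi_{2^{-j}}$ converge locally uniformly, and the limit equals $H$ almost everywhere. On bounded sets its modulus of continuity is at most $Ct+C\sum_j\min(2^{-j},t)$. Thus $T$ agrees almost everywhere with an equivariant $\tilde T$ satisfying (5.1).

It remains to remove the exceptional set. Fix $y$. We show by downward induction on $|I|\le n-p$ that $T=\tilde T$ almost everywhere on $y+\mathbf R^I$. For $|I|=n-p$ this follows from equivariance, because $\mathbf R^I$ is complementary to the column space of $X$.

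Suppose it holds for sets of size $|I|+1$. By Fubini's theorem, for almost every $y'\in y+\mathbf R^I$ and each $i\notin I$, the two estimators agree almost everywhere on the $i$-th coordinate line through $y'$. On that line $x_iT$ is monotone and $x_i\tilde T$ is continuous, so they agree at $y'$. The rows $x_i$ with $i\notin I$ span $\mathbf R^p$, whence $T(y')=\tilde T(y')$. The case $I=\emptyset$ completes the proof. ■

*Proof of Theorem 1.2(i).* Continuity is given by Lemma 5.1. Let $T$ be scale equivariant. Then it vanishes on vectors with fewer than $m^*$ nonzero coordinates. Let $Q$ be the $m^*$-th largest $|e_i|$. Rescaling (5.1) gives

$$\gamma(T(e))\le CQ\log(2+\|e\|/Q).$$

Fix $0<\delta<1$. For large $a$, the right side is below $a$ whenever $Q\le a^{1-\delta}$ and $\|e\|\le a^n$. Hence

$$P(\gamma(T(e))>a)\le C'(1-F(a^{1-\delta}))^{m^*}+2n(1-F(a^n)).$$

Letting $\delta\to0$ gives $\underline B\ge m^*$.

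Next choose $y^*$ with $m^*$ nonzero coordinates and $T(y^*)\ne0$. By continuity, $\gamma(T)>c>0$ on a small cube $U$ centered at $y^*$, so $\gamma(T)>ca$ on $aU$. Regular variation gives $P(e\in aU)\ge c'(1-F(a))^{m^*}$ for large $a$. Thus $\overline B\le m^*$. ■

The bounds for straight lines need no regularity assumption. They rest on the following planar lemma, in which half-planes are closed and bounded by lines through the origin.

LEMMA 5.2. *Let $a_i$, $i\in S$, be finitely many nonzero, pairwise nonparallel row vectors in $\mathbf R^2$. Let $c\ne0$, and suppose every half-plane that misses $c$ contains at most $m$ of the $a_i$. Let $f$ map subsets of $S$ to $\mathbf R^2$, with*

$$a_if(R)\ge a_if(R\setminus i)\quad(i\in R),\qquad |f(R)|\le A\quad(|R|\le m).$$

*Then $cf(S)\ge-CA$, where $C$ depends only on $c$, $m$ and the $a_i$.*

*Proof.* We use induction on $|S|$, the case $|S|\le m$ being immediate. If $|S|>m$, no half-plane missing $c$ contains all the $a_i$, so $c$ lies in the cone they generate. If $c$ is a positive multiple of some $a_j$, then $cf(S)\ge cf(S\setminus j)$ and induction applies.

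Otherwise $c=\lambda a_j+\mu a_k$ with $\lambda,\mu>0$, where no other $a_i$ lies in the angle between $a_j$ and $a_k$. We claim that the hypothesis on $c$ also holds for $a_j$. A half-plane that misses $a_j$ but contains $c$ has a boundary ray between them. Rotate it until this ray has just passed $c$. It loses none of the $a_i$ and now misses $c$, so it contained at most $m$ of them. This proves the claim, and the same holds for $a_k$.

Induction now applies to both terms on the right of

$$cf(S)\ge\lambda\,a_jf(S\setminus j)+\mu\,a_kf(S\setminus k).\qquad■$$

*Proof of Theorem 1.2(ii) and (iii).* Replacing $T$ by $T(y^0+\cdot)$, assume $y^0=0$. Suppose $m^*>m$, where $m$ is the asserted bound.

Given $y$ and $b$, put $\rho=y-Xb$, $S=\{i:\rho_i\ne0\}$ and $a_i=\operatorname{sgn}(\rho_i)x_i$. By Condition W, the function $f(R)=T(\lambda\rho1_R)$ satisfies the inequalities of Lemma 5.2, with $A$ independent of $\lambda>0$. So if $c$ satisfies the half-plane hypothesis, then

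$$c\,(T(\lambda y)-\lambda b)\ge-C\quad\text{for all }\lambda>0. \tag{5.3}$$

We shall apply (5.3) to one sample and three fits.

*The fits.* Take twelve rays $\ell_k$, $k$ mod 12, in counterclockwise order, with $\ell_{k+6}=-\ell_k$ and with no $\pm x_i$ on a ray. Let $Q_k$ be the open sector from $\ell_k$ to $\ell_{k+1}$. Observation $i$ has *class* $k$ mod 6 if $x_i$ or $-x_i$ lies in $Q_k$.

For (ii), divide the ordered observations into twelve consecutive blocks of size at most $\lceil n/12\rceil$. Choose the rays so that each class consists of two consecutive blocks, which we call its first and second halves in counterclockwise order. For (iii), let $\ell_{2j-1}$ and $\ell_{2j}$ pass through $(1,\tau_j-2\eta)$ and $(1,\tau_j+2\eta)$, for $j=1,2,3$. The three groups are then the odd classes, and the even classes are empty.

For $j$ mod 3 choose $g_j\in\mathbf R^2$ such that $x\mapsto xg_j$ is positive on exactly the sectors $Q_{4j-3},\dots,Q_{4j+2}$. These functionals are pairwise independent and nowhere all positive. They can therefore be scaled by positive factors so that $g_0+g_1+g_2=0$. Choose fits $b_j$ with $b_{j+1}-b_j=g_j$.

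Choose also nonzero $c_j$ on $\ell_{4j-2}$ with $c_0+c_1+c_2=0$. This is possible because successive angles between these three rays are below $\pi$. Put

$$\Delta=\sum_jc_jb_j=\tfrac13\sum_jc_j(g_{j-1}-g_j).$$

*The sample.* Set $y_i=x_ib_{j+1}$ on all of class $4j+3$, on the first half of class $4j+4$, and on the second half of class $4j$. As $j$ runs over $0,1,2$, this assigns every response once.

At the fit $b_0$, the nonzero residuals are $x_ig_0$ for observations on $b_1$, and $-x_ig_2$ for those on $b_2$. Going counterclockwise from $\ell_{-2}$, the vectors $a_i$ therefore occupy these eight blocks:

| Position | 1 | 2 | 3, 4 | 5 | 6 | 7, 8 |
|---|---|---|---|---|---|---|
| Sector | $Q_{-2}$ | $Q_0$ | $Q_1$ | $Q_2$ | $Q_4$ | $Q_9$ |
| Half | first | second | both | first | second | both |

The counterclockwise angle from any vector in position 1 to any in position 6 exceeds $\pi$. The same holds for positions 2 and 7, and for positions 3 and 8. A half-plane missing $c_0$ thus meets at most five blocks, and in (ii) it contains at most $5\lceil n/12\rceil$ vectors. In (iii) only $Q_1$ and $Q_9$ are occupied, and such a half-plane meets at most one of them.

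Hence (5.3) holds for $(b_0,c_0)$. Shifting the sector indices by four gives it for $(b_1,c_1)$ and $(b_2,c_2)$. Adding the three inequalities and letting $\lambda\to\infty$, we obtain

$$\Delta\le0. \tag{5.4}$$

*Completion of (iii).* As $\eta\to0$, the suitably normalized $g_j$ and $c_j$ have nonzero limits, and $\ell_{4j-2}$ merges with $\ell_{4j-3}$. In the limit $c_jg_j=0$ and $c_jg_{j-1}>0$. Thus $\Delta>0$ once $\eta$ is small, in a manner depending only on the $\tau_j$. This contradicts (5.4).

*Completion of (ii).* We have $\Delta=0$ exactly when the three lines $\{b:c_j(b-b_j)=0\}$ are concurrent. The line for $j=1$ does not pass through $b_0$, since $c_1g_0\ne0$. A small rotation of $\pm\ell_{-2}$ therefore destroys any concurrence without changing the classes. So we may assume $\Delta\ne0$.

Now repeat the construction with the orientation of the plane reversed, using $\ell_k'=\ell_{2-k}$ and $b_j'=b_{-j}$. Then $Q_k'=Q_{1-k}$, and $g_j'=-g_{-j-1}$ is positive on $Q'_{4j-3},\dots,Q'_{4j+2}$, as required. We may take $c_j'=-c_{-j}$. For the resulting second sample, (5.4) reads $-\Delta\le0$. Thus $\Delta=0$, a contradiction. ■

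*Remark.* Theorems 1.1(iii) and 1.2(iii) together determine the best breakdown number that a weakly monotone line can guarantee at all designs with distinct points. It is $n/3$, to within one observation.

## 6. Conclusion

Under Type II errors, the agreement between tail performance and breakdown that HJKP found in particular regression estimators holds for every monotone, scale equivariant one. With two or more parameters, however, monotonicity limits both quantities to $\lceil n/3\rceil$. Any equivariant estimator that does better must respond to some change in the data with a new fit in which every fitted value that moves does so against its response. For straight lines with distinct design points, breakdown beyond $5\lceil n/12\rceil$ forces such a reversal when only one response is changed.

Three questions are not settled here. For $p\ge3$ we have not determined the best monotone breakdown point at general designs, and our worst-case bounds differ by a factor below two. We do not claim that $5/12$ is sharp. Finally, we do not know whether weak monotonicity alone excludes breakdown point one half when $p\ge3$.

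## REFERENCES

Bassett, G.W. (1991). Equivariant, monotonic, 50% breakdown estimators. *American Statistician*, 45, 135–137.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 165–170.

Donoho, D.L. and Huber, P.J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. *Proceedings of the 39th ACM Symposium on Theory of Computing*.

Ellis, S.P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. *Journal of the American Statistical Association*, 87, 143–148.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 612–625.

Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. *Econometrica*, 47, 627–636.

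Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *Proceedings of the 26th Conference on Learning Theory*.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1988). Tail behavior of regression estimators and their breakdown points. BEBR Faculty Working Paper 1487, University of Illinois. Published in *Econometrica*, 58 (1990), 1195–1214.

Hettmansperger, T.P. and Sheather, S.J. (1992). A cautionary note on the method of least median squares. *American Statistician*, 46, 79–83.

Hubert, M. and Rousseeuw, P.J. (1998). The catline for deep regression. *Journal of Multivariate Analysis*, 66, 270–296.

Jurečková, J. (1981). Tail-behavior of location estimators. *Annals of Statistics*, 9, 578–585.

Kušnier, J. and Mizera, I. (2001). Tail behavior and breakdown properties of equivariant estimators of location. *Annals of the Institute of Statistical Mathematics*, 53, 244–261.

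Maronna, R., Bustos, O. and Yohai, V. (1979). Bias- and efficiency-robustness of general M-estimators for regression with random carriers. In *Smoothing Techniques for Curve Estimation*. Springer.

McMullen, P. and Shephard, G.C. (1968). Diagrams for centrally symmetric polytopes. *Mathematika*, 15, 123–138.

Mizera, I. and Müller, C.H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Annals of Statistics*, 27, 1164–1177.

Moré, J. and Rheinboldt, W. (1973). On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra and its Applications*, 6, 45–68.

Moulin, H. (1988). Condorcet's principle implies the no show paradox. *Journal of Economic Theory*, 45, 53–64.

Rousseeuw, P.J. (1984). Least median of squares regression. *Journal of the American Statistical Association*, 79, 871–880.

Rousseeuw, P.J. (1994). Unconventional features of positive-breakdown estimators. *Statistics and Probability Letters*, 19, 417–431.

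Rousseeuw, P.J. and Hubert, M. (1999). Regression depth. *Journal of the American Statistical Association*, 94, 388–402.

Siegel, A.F. (1982). Robust regression using repeated medians. *Biometrika*, 69, 242–244.

Smith, K.T. (1970). Formulas to represent functions by their derivatives. *Mathematische Annalen*, 188, 53–77.
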